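\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\title{How many fixed directions does projection-based pattern search need?\\ A complexity trichotomy over smooth convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia, Lapucci and Mansueto showed that a black-box function can be minimized over a smooth convex set by polling the projections of steps along the $2n$ coordinate directions. We ask which fixed sets of directions can play this role, and which of them are efficient. The answer depends on the sign of one number, the quadrant measure of the set. If it is negative, the method can stall at a nonstationary point. If it is zero, reaching $\varepsilon$-stationarity takes $\Theta(\varepsilon^{-4})$ successful iterations in the worst case. If it is positive, it takes $\Theta(\varepsilon^{-2})$. Up to rotation, the coordinate directions are the unique smallest set that works, and they belong to the slow class. We then prove that the smallest set in the fast class has exactly $3n-1$ elements; equivalently, $3n-1$ points are necessary and sufficient to meet every open quarter of the sphere in $\R^n$. If directions come in opposite pairs, the exact number is $4n-2$.
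\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C30, 90C60, 52C17.

\section{Introduction}
\label{sec:intro}

We study the problem
\begin{equation}
\label{eq:P}
\begin{aligned}
\min\ & f(x)\\ \text{s.t. }& x\in C,
\end{aligned}
\end{equation}
where $C\subset\R^n$, $n\ge2$, is a convex body with smooth boundary and $f$ is smooth. An algorithm may evaluate $f$ at feasible points and compute the Euclidean projection $P_C$. It has no access to derivatives.

Without constraints, the role of the directions in a pattern search method is well understood. Any positive spanning set gives convergence, and the smallest such sets have $n+1$ elements \cite{Davis}. Every positive spanning set has a positive cosine measure \cite{KLT}, so under a sufficient decrease test it also gives an $O(\varepsilon^{-2})$ complexity bound \cite{Vicente}. Thus every fixed set that works at all works at the same rate, up to a constant.

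With constraints, directions are usually adapted to the current point. Lucidi, Sciandrone and Tseng \cite{LST} search along projection arcs whose directions generate a local approximation of the feasible set. Complexity guarantees have been obtained with generators of approximate tangent cones \cite{GRVZ}, with polling sets that represent all short feasible displacements \cite{RR}, and, on curved boundaries, with bases built from the normal vector \cite{GH}. The model-based method of Hough and Roberts \cite{HR} needs only projections, but it also adapts its sample points to $C$. We refer to \cite{survey} for a survey of direct search.

Jia, Lapucci and Mansueto \cite{JLM} found that on smooth sets no adaptation is needed. They proved that the projections of $B=\{\pm e_1,\dots,\pm e_n\}$ onto any halfspace through the origin positively span that halfspace. They deduced that polling the points $P_C(x+\alpha b)$, $b\in B$, yields a stationary accumulation point. Their analysis is asymptotic and concerns the set $B$. This leaves a natural question: \emph{which fixed sets $\Y$ can replace $B$, how fast is the resulting method, and how small can a fast set be?}

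The contribution of this paper is a complete answer, under Lipschitz assumptions on $\nabla f$ and on the normals of $C$. For a finite set $\Y$ of unit vectors, let
\[
\kappa(\Y)=\min_{u,v\text{ orthonormal}}\ \max_{y\in\Y}\ \min\{u^Ty,\,v^Ty\}.
\]
Theorems \ref{thm:tri} and \ref{thm:size} give the following picture.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|c|}
\hline
 & \textit{Successful iterations} & \textit{Least $|\Y|$} & \textit{Least $|\Y|$ if $\Y=-\Y$}\\
\hline\hline
$\kappa(\Y)<0$ & the method can stall & -- & --\\ \hline
$\kappa(\Y)=0$ & $\Theta(\varepsilon^{-4})$ & $2n$ & $2n$\\ \hline
$\kappa(\Y)>0$ & $\Theta(\varepsilon^{-2})$ & $3n-1$ & $4n-2$\\ \hline
\end{tabular}
\end{center}
Under projection, therefore, convergence and efficiency are different requirements, and no exponent other than $2$ and $4$ occurs. The method of \cite{JLM} lies in the middle row. It can converge sublinearly even for a linear function on the unit ball, where every set in the last row converges linearly. We also show that a fixed set of $O(n)$ directions recovers the unconstrained bound of $O(n^2\varepsilon^{-2})$ function evaluations.

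The cardinality question has relatives outside optimization. The condition $\kappa(\Y)>0$ says that $\Y$ meets every intersection of two orthogonal open hemispheres. Sets that meet all large spherical slices are studied under the name of spherical dispersion \cite{RT,PR}, where the least cardinality is known to be linear in the dimension. Our lower bound $3n-1$ uses a standard hyperplane count, of the kind found in \cite{PR} and in the theory of positive $k$-spanning sets \cite{Marcus}. The symmetric case rests on the complement property from phase retrieval \cite{BCE}. The main geometric difficulty is to attain $3n-1$. To our knowledge, both this construction and the trichotomy are new.

Section \ref{sec:char} states the assumptions and characterizes the sets with $\kappa(\Y)\ge0$. Section \ref{sec:curves} studies a single poll along projection arcs. Section \ref{sec:alg} presents the algorithm and proves the trichotomy. Section \ref{sec:size} determines the least cardinalities, and Section \ref{sec:concl} concludes.

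\section{Characterization of the direction sets}
\label{sec:char}

We fix positive constants $r,L,G,\Delta$ and consider the instances $(C,f,x^0)$ of \eqref{eq:P} such that:
\begin{enumerate}
\item[(a1)] $C$ is compact and convex, and every point of $\partial C$ belongs to a closed ball of radius $r$ contained in $C$;
\item[(a2)] $\nabla f$ is $L$-Lipschitz on $C$, and $\|\nabla f\|\le G$ on $C$;
\item[(a3)] $x^0\in C$ and $f(x^0)-\min_Cf\le\Delta$.
\end{enumerate}
By (a1), each $p\in\partial C$ has a unique outer unit normal $\nu(p)$, and the corresponding ball has center $p-r\nu(p)$. We measure stationarity by
\[
\chi(x)=\|x-P_C(x-\nabla f(x))\|,
\]
and we also use the regularized gap function \cite{Fukushima}
\[
\Phi(x)=\max_{z\in C}\left\{-\nabla f(x)^T(z-x)-\tfrac12\|z-x\|^2\right\}.
\]
Taking $z=P_C(x-\nabla f(x))$ shows that $\Phi(x)\ge\chi(x)^2/2$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. Throughout, $\Y$ is a nonempty finite set of unit vectors.

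\begin{definition}
For $u,v\in\R^n$ let $m_\Y(u,v)=\max_{y\in\Y}\min\{u^Ty,v^Ty\}$. The \emph{quadrant measure} $\kappa=\kappa(\Y)$ is the minimum of $m_\Y(u,v)$ over all orthonormal pairs $(u,v)$. An orthonormal pair attaining the minimum is called \emph{critical}.
\end{definition}

Orthogonal pairs control all pairs that form an acute angle.

\begin{lemma}
\label{lem:acute}
Let $\kappa\ge0$ and $u^Tv\ge0$. Then some $y\in\Y$ satisfies $u^Ty\ge\kappa\|u\|$ and $v^Ty\ge\kappa\|v\|$.
\end{lemma}
\begin{proof}
A zero vector imposes no condition, so we may assume $\|u\|=\|v\|=1$. Write $v=u\cos t+v'\sin t$ with $(u,v')$ orthonormal and $t\in[0,\pi/2]$. Take $y\in\Y$ with $u^Ty\ge\kappa$ and $v'^Ty\ge\kappa$. Then $v^Ty\ge(\cos t+\sin t)\kappa\ge\kappa$.
\end{proof}

Property (iv) below is the one proved for $B$ in \cite[Prop.\ 3.5]{JLM}. The next result identifies all the sets that have it. It also shows that the property always holds in the quantitative form (iii), which is what will exclude exponents larger than $4$.

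\begin{proposition}
\label{prop:char}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\kappa(\Y)\ge0$;
\item $m_\Y(u,v)>0$ whenever $u^Tv>0$;
\item there is $\beta>0$ such that $m_\Y(u,v)\ge\beta\,u^Tv/\max\{\|u\|,\|v\|\}$ whenever $u^Tv>0$;
\item $\cone(P_H(\Y))=H$ for every halfspace $H=\{z\mid a^Tz\le0\}$, $\|a\|=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i)$\Rightarrow$(ii). Suppose that $u^Tv>0$ and $m_\Y(u,v)\le0$. Choose $z$ orthogonal to no element of $\Y$, and set
\[
u_t=u-tv+t^2z,\qquad v_t=v-tu-t^2z.
\]
For $y\in\Y$ there are three cases: one of $u^Ty,v^Ty$ is negative; one is zero and the other is positive; both are zero. In each case $\min\{u_t^Ty,v_t^Ty\}<0$ for small $t>0$. Since $u_t^Tv_t>0$ for small $t$, this contradicts Lemma \ref{lem:acute}.

(ii)$\Rightarrow$(i). For orthonormal $u,v$, apply (ii) to $(u,v+tu)$ and let $t\to0^+$.

(ii)$\Rightarrow$(iii). Let $\Y(u)=\{y\in\Y\mid u^Ty>0\}$. By (ii) and Farkas' lemma,
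\begin{equation}
\label{eq:farkas}
u\in\cone(\Y(u))\qquad\text{for all }u\ne0.
\end{equation}
The hyperplanes $y^\perp$, $y\in\Y$, divide $\R^n$ into finitely many closed polyhedral cones. Choose finitely many nonzero generators for each cone. By \eqref{eq:farkas}, there is $\Lambda>0$ such that every chosen generator $u$ has a representation
\[
u=\sum_{y\in\Y}c_y\,y,\qquad 0\le c_y\le\Lambda(u^Ty)_+.
\]
The maps $u\mapsto(u^Ty)_+$ are linear on each cone. Taking nonnegative combinations, we get such a representation for every $u\in\R^n$. Hence
\[
u^Tv\le\Lambda\sum_{y\in\Y}(u^Ty)_+(v^Ty)_+\le\Lambda|\Y|\,m_\Y(u,v)\max\{\|u\|,\|v\|\}
\]
whenever $u^Tv>0$. This proves (iii). The converse is immediate.

(ii)$\Leftrightarrow$(iv). The set $\cone(P_H(\Y))$ is a closed convex cone contained in $H$. By polarity, it equals $H$ if and only if every $h$ with $P_H(h)\ne0$ satisfies $h^TP_H(y)>0$ for some $y\in\Y$. For $w=P_H(h)=h-(a^Th)_+a$ we have $h^Tw=\|w\|^2$ and
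\[
h^TP_H(y)=h^Ty-(a^Th)(a^Ty)_+\ge\min\{h^Ty,w^Ty\},
\]
with equality when $a^Th\ge0$. So (ii) implies (iv).

Conversely, assume (iv), and let $u,v$ be nonparallel with $u^Tv>0$. Take $h=u$, $w=(u^Tv)v/\|v\|^2$ and $a=(u-w)/\|u-w\|$. Then $a^Th>0$ and $P_H(h)=w\ne0$, so some $y\in\Y$ has $u^Ty>0$ and $v^Ty>0$. In particular $\Y(u)\neq\emptyset$ for every $u\ne0$, which settles the parallel case too.
\end{proof}

\begin{remark}
\label{rem:B}
For the coordinate directions, (iii) holds with $\beta=1/\sqrt{2n}$. Indeed, if $u^Tv>0$, then
\[
u^Tv\le m_B(u,v)\sum_i\max\{|u_i|,|v_i|\}\le m_B(u,v)\sqrt{n(\|u\|^2+\|v\|^2)}.
\]
On the other hand $m_B(e_1,-e_2)=0$, so $\kappa(B)=0$. The experiments in \cite{JLM} add the directions $\pm(1,\dots,1)^T$. The same pair shows that the enlarged set, once normalized, still has $\kappa=0$.
\end{remark}

\section{Polling along projection arcs}
\label{sec:curves}

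Fix $\sigma>0$. We say that the poll at $x\in C$ with stepsize $\alpha>0$ \emph{fails} if
\[
f(P_C(x+\alpha y))>f(x)-\sigma\alpha^2\qquad\text{for all }y\in\Y.
\]
We want to know what a failed poll reveals about $x$. The initial velocities of the arcs are not enough for this, because $x$ may be an interior point whose distance from $\partial C$ is less than $\alpha$. We therefore compare $C$ with a nearby supporting halfspace.

Given $x\in C$, let $\bar x$ be a nearest point of $\partial C$, and put $d=\|\bar x-x\|$ and $a=\nu(\bar x)$. The ball of radius $d$ about $x$ lies in $C$, so $\bar x=x+da$. Thus
\[
C\subseteq H_x=\{z\mid a^T(z-x)\le d\}.
\]

\begin{lemma}
\label{lem:half}
Assume (a1). If $d<\alpha$ and $\|y\|=1$, then $\|P_C(x+\alpha y)-P_{H_x}(x+\alpha y)\|\le4\alpha^2/r$.
\end{lemma}

The proof is elementary and is given in Appendix \ref{sec:app}.

\begin{proposition}
\label{prop:fail}
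Assume (a1)--(a2), let $A=\sigma+L/2+4G/r$, and suppose that the poll at $x$ with stepsize $\alpha$ fails.
\begin{enumerate}[(i)]
\item If $\kappa>0$, then $\Phi(x)\le c_1\alpha^2$, where $c_1=A+A^2/(2\kappa^2)$.
\item If $\kappa\ge0$, then $\Phi(x)\le c_2\alpha$, where $c_2=G+GA/(2\beta)$ and $\beta$ is as in Proposition \ref{prop:char}.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $h=-\nabla f(x)$. Since $\|P_C(x+\alpha y)-x\|\le\alpha$, failure and the descent lemma give
\begin{equation}
\label{eq:descent}
h^T(P_C(x+\alpha y)-x)\le(\sigma+L/2)\alpha^2\qquad\text{for all }y\in\Y.
\end{equation}
Set $\lambda=(a^Th)_+$ if $d<\alpha$ and $\lambda=0$ otherwise, and let $w=h-\lambda a$. Then $h^Tw=\|w\|^2$, $\|w\|\le\|h\|\le G$ and $0\le\lambda d\le G\alpha$. We claim that
\begin{equation}
\label{eq:key}
\min\{h^Ty,\ w^Ty+\lambda d/\alpha\}\le A\alpha\qquad\text{for all }y\in\Y.
\end{equation}
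If $d\ge\alpha$, then $x+\alpha y\in C$ and the claim follows from \eqref{eq:descent}. If $d<\alpha$, we use the formula $P_{H_x}(x+\alpha y)=x+\alpha y-(\alpha a^Ty-d)_+a$. By \eqref{eq:descent} and Lemma \ref{lem:half},
\[
A\alpha\ge h^Ty-(a^Th)(a^Ty-d/\alpha)_+\ge h^Ty-\lambda(a^Ty-d/\alpha)_+,
\]
and the last expression is the minimum in \eqref{eq:key}.

Next, $h^T(z-x)\le w^T(z-x)+\lambda d$ for all $z\in H_x$. Therefore
\begin{equation}
\label{eq:gap}
\Phi(x)\le\min\left\{\tfrac12\|h\|^2,\ \tfrac12\|w\|^2+\lambda d\right\}.
\end{equation}

(i) Lemma \ref{lem:acute} gives $y\in\Y$ with $h^Ty\ge\kappa\|h\|$ and $w^Ty\ge\kappa\|w\|$. By \eqref{eq:key}, either $\kappa\|h\|\le A\alpha$, or both $\kappa\|w\|\le A\alpha$ and $\lambda d\le A\alpha^2$. In each case \eqref{eq:gap} gives the result.

(ii) If $w\ne0$, Proposition \ref{prop:char}(iii) and \eqref{eq:key} give $\beta\|w\|^2/G\le m_\Y(h,w)\le A\alpha$. So $\|w\|^2\le GA\alpha/\beta$ in all cases. We conclude by \eqref{eq:gap} and $\lambda d\le G\alpha$.
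\end{proof}

The loss in (ii) is already visible for linear functions on balls. Given an orthonormal pair $(u,v)$ and $R>0$, consider
\begin{equation}
\label{eq:ball}
C=\{x\mid\|x\|\le R\},\qquad f(x)=-G\,u^Tx,\qquad s(x)=-v^Tx.
\end{equation}
The only stationary point is $Ru$, so a convergent method must drive $s$ to zero. The next lemma shows that, when $\kappa\le0$, no useful direction reduces $s$ directly. Only the rescaling caused by the projection does.

\begin{lemma}
\label{lem:ball}
Consider \eqref{eq:ball} and let $x\in C$.
\begin{enumerate}[(i)]
\item If $R\ge G$, then $\chi(x)\ge G\,s(x)/(4R)$.
\item Let $\kappa\le0$, let $(u,v)$ be critical, and let $u^Tx\ge0$ and $s(x)\ge0$. Suppose that $x^+=P_C(x+\alpha y)$, with $y\in\Y$ and $\alpha>0$, satisfies $f(x^+)<f(x)$. Then $u^Ty>0$, $v^Ty\le\kappa$, and
\begin{equation}
\label{eq:shrink}
s(x^+)\ge\frac{R}{\max\{R,\|x+\alpha y\|\}}\,s(x)\ge e^{-\alpha/R}s(x).
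\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $P_C(x+Gu)=\mu(x+Gu)$ with $\mu\in(0,1]$. The components of $P_C(x+Gu)-x$ along $v$ and $u$ give
\[
\chi(x)\ge(1-\mu)|s(x)|,\qquad\chi(x)\ge G-(1-\mu)(G+R).
\]
If $1-\mu\ge G/(4R)$, the first inequality suffices. Otherwise the second gives $\chi(x)\ge G/2$, which suffices because $s(x)\le R$.

(ii) We have $x^+=\mu(x+\alpha y)$, where $\mu\in(0,1]$ is the fraction in \eqref{eq:shrink}. If $u^Ty\le0$, then $u^Tx^+\le\mu u^Tx\le u^Tx$, contrary to $f(x^+)<f(x)$. So $u^Ty>0$, and $m_\Y(u,v)=\kappa\le0$ forces $v^Ty\le\kappa$. Hence $s(x^+)\ge\mu s(x)$. Finally, $\mu\ge(1+\alpha/R)^{-1}\ge e^{-\alpha/R}$.
\end{proof}

In (ii), the point $x^+$ again satisfies $u^Tx^+\ge0$ and $s(x^+)\ge0$, so the estimate can be iterated.

\section{The algorithm and its complexity}
\label{sec:alg}

Algorithm \ref{alg} is the projection-based method of \cite{JLM} with $B$ replaced by $\Y$. In \cite{JLM} one has $\tau>1$ and $\bar\alpha>0$. We also allow the classical update $\bar\alpha=0$. Directions may be polled in any order.

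\begin{algorithm}[ht]
\caption{Projection-based pattern search with direction set $\Y$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\in C$, $\sigma>0$, $\delta\in(0,1)$, $\tau\ge1$, $\bar\alpha\ge0$.
\STATE $\alpha_0=1$
\FOR{$k=0,1,\dots$}
\IF{some $y\in\Y$ satisfies $f(P_C(x^k+\alpha_ky))\le f(x^k)-\sigma\alpha_k^2$}
\STATE $x^{k+1}=P_C(x^k+\alpha_ky)$, \ $\alpha_{k+1}=\max\{\bar\alpha,\tau\alpha_k\}$ \quad(success)
\ELSE
\STATE $x^{k+1}=x^k$, \ $\alpha_{k+1}=\delta\alpha_k$ \quad(failure)
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $k_\varepsilon$ be the first index with $\chi(x^k)\le\varepsilon$. We denote by $S_\Y(\varepsilon)$ the supremum of the number of successful iterations before $k_\varepsilon$, over all runs on instances satisfying (a1)--(a3). We set $S_\Y(\varepsilon)=\infty$ if $k_\varepsilon$ does not exist for some run. By (a3), every run satisfies
\begin{equation}
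\label{eq:budget}
\sum_{k\text{ successful}}\alpha_k^2\le\Delta/\sigma .
\end{equation}

\subsection{Worst-case bounds}

We begin with the upper bounds. Once Proposition \ref{prop:fail} is available, they follow from the counting argument of \cite{Vicente}.

\begin{proposition}
\label{prop:upper}
Let $\kappa\ge0$. Put $t_\varepsilon=\varepsilon/\sqrt{2c_1}$ if $\kappa>0$, and $t_\varepsilon=\varepsilon^2/(2c_2)$ if $\kappa=0$. Then
\[
S_\Y(\varepsilon)\le N_\varepsilon:=\frac{\Delta}{\sigma\min\{1,\delta t_\varepsilon\}^2}.
\]
Moreover, as $\varepsilon\to0$, we have $k_\varepsilon=O(N_\varepsilon)$ if $\bar\alpha=0$, and $k_\varepsilon=O(N_\varepsilon\log(1/\varepsilon))$ if $\bar\alpha>0$.
\end{proposition}
\begin{proof}
Before $k_\varepsilon$ we have $\Phi(x^k)>\varepsilon^2/2$, so by Proposition \ref{prop:fail} a failure requires $\alpha_k>t_\varepsilon$. Successes do not reduce the stepsize. Hence $\alpha_k\ge\min\{1,\delta t_\varepsilon\}$ for $k\le k_\varepsilon$, and \eqref{eq:budget} bounds the number of successes by $N_\varepsilon$.

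By \eqref{eq:budget}, all stepsizes are at most $\max\{1,\bar\alpha,\tau\sqrt{\Delta/\sigma}\}$. So at most $O(\log(1/\varepsilon))$ consecutive failures occur before $k_\varepsilon$. This shows that $k_\varepsilon$ exists and gives the bound for $\bar\alpha>0$. If $\bar\alpha=0$, the stepsize after $i$ successes and $j$ failures is $\tau^i\delta^j$, so $j=O(i+\log(1/t_\varepsilon))$.
\end{proof}

The lower bounds use only the form of the steps and the acceptance test. They therefore hold for every polling order and every stepsize rule.

\begin{proposition}
\label{prop:lower}
For all sufficiently small $\varepsilon>0$:
\begin{enumerate}[(i)]
\item $S_\Y(\varepsilon)\ge\sigma\Delta/(256\,\varepsilon^2)$, whatever the value of $\kappa$;
\item if $\kappa\le0$, then $S_\Y(\varepsilon)\ge10^{-4}\sigma\Delta G^2/\varepsilon^4$;
\item for $\Y=B$, the bound in (ii) can be multiplied by $(n-1)/4$;
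\item if $\kappa<0$, then $S_\Y(\varepsilon)=\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use \eqref{eq:ball} with a critical pair $(u,v)$ and $x^0=R(u\cos\theta-v\sin\theta)$, where $\theta\in(0,\pi/2)$. For (i)--(iii) we take
\[
R=\frac{\Delta G}{64\varepsilon^2},\qquad\sin\theta=\frac{8\varepsilon}{G}.
\]
For small $\varepsilon$ we have $R\ge\max\{r,G\}$, and $f(x^0)-\min_Cf=GR(1-\cos\theta)\le GR\sin^2\theta=\Delta$. Thus (a1)--(a3) hold, and $s(x^0)=8\varepsilon R/G=\Delta/(8\varepsilon)$.

We may assume that $k_\varepsilon$ exists. By Lemma \ref{lem:ball}(i), $s(x^{k_\varepsilon})\le s(x^0)/2$. Let $S$ be the number of successes before $k_\varepsilon$ and $\ell$ the sum of their stepsizes. By \eqref{eq:budget} and the Cauchy--Schwarz inequality,
\[
S\ge\sigma\ell^2/\Delta .
\]
It remains to bound $\ell$ from below.

(i) A step with stepsize $\alpha$ has length at most $\alpha$, so $\ell\ge s(x^0)/2=\Delta/(16\varepsilon)$.

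(ii) By \eqref{eq:shrink}, $s(x^{k_\varepsilon})\ge e^{-\ell/R}s(x^0)$. Hence $\ell\ge R\ln2$. The claim follows since $(\ln2)^2/64^2>10^{-4}$.

(iii) Use the critical pair $u=(e_1+\dots+e_{n-1})/\sqrt{n-1}$, $v=e_n$. Every iterate $x$ satisfies
\begin{equation}
\label{eq:cap}
\|x-Ru\|^2\le2R(R-u^Tx)\le2R\Delta/G,
\end{equation}
so $x^Ty\le R/\sqrt{n-1}+\sqrt{2R\Delta/G}$ for $y\in B$. A successful stepsize $\alpha$ is at most $\sqrt{\Delta/\sigma}$. For large $R$ we thus obtain
\[
\|x+\alpha y\|\le R+\frac{\alpha x^Ty+\alpha^2/2}{R}\le R+\frac{2\alpha}{\sqrt{n-1}}.
\]
The first inequality in \eqref{eq:shrink} now gives $\ell\ge\frac12\sqrt{n-1}\,R\ln2$.

(iv) Take instead $R=r$, and $\theta$ so small that $\tan\theta\le-\kappa$ and (a3) holds. Suppose that $x^+=P_C(x^0+\alpha y)$ improves on $x^0$. By Lemma \ref{lem:ball}(ii), $s(y)\ge-\kappa$. The linear function $z\mapsto s(z)-(u^Tz)\tan\theta$ vanishes at $x^0$ and is nonnegative at $y$, so it is nonnegative at $x^+$. As $u^Tx^+>R\cos\theta$, we get $s(x^+)>R\sin\theta$ and hence $\|x^+\|>R$, a contradiction. The method therefore never leaves $x^0$, and $\chi(x^0)>0$.
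\end{proof}

Propositions \ref{prop:upper} and \ref{prop:lower}, together with Remark \ref{rem:B}, prove our first main result.

\begin{theorem}
\label{thm:tri}
Let $\Y$ be a finite set of unit vectors. As $\varepsilon\to0$,
\[
S_\Y(\varepsilon)=
\begin{cases}
\infty&\text{if }\kappa(\Y)<0,\\
\Theta(\varepsilon^{-4})&\text{if }\kappa(\Y)=0,\\
\Theta(\varepsilon^{-2})&\text{if }\kappa(\Y)>0.
\end{cases}
\]
For the coordinate directions, $S_B(\varepsilon)=\Theta(n\,\varepsilon^{-4})$ with constants independent of $n$, once $\varepsilon$ is below a threshold that may depend on $n$.
\end{theorem}

\begin{remark}
One might try to accelerate coordinate search by requiring a decrease of only $\sigma\|x^+-x\|^2$ instead of $\sigma\alpha^2$. For $n\ge3$ this does not improve the exponent. Take $u=(e_1+e_2)/\sqrt2$ and $v=e_3$ in the proof of Proposition \ref{prop:lower}(ii). Only $e_1$ and $e_2$ can give a decrease, and by \eqref{eq:cap} all iterates have $x_1,x_2\ge R/2$ when $\varepsilon$ is small. For a step along $e_1$,
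\[
\alpha x_2^+=(x_1^+-x_1)x_2-(x_2^+-x_2)x_1\le R\|x^+-x\|,
\]
and symmetrically for $e_2$. So $\alpha\le2\|x^+-x\|$, and the lower bound holds with $\sigma/4$ in place of $\sigma$.
\end{remark}

\subsection{Rates on a fixed problem}

The radius of the balls above grows as $\varepsilon\to0$. However, the two convergent classes can also be told apart on a single problem.

\begin{proposition}
\label{prop:fixed}
Apply Algorithm \ref{alg} to $f(x)=-u^Tx$, $\|u\|=1$, on the unit ball. Let $E(x)=1-u^Tx$ be the error, and let $E_j$ be its value after $j$ successful iterations.
\begin{enumerate}[(i)]
\item If $\kappa>0$, there is $q\in(0,1)$ such that $E_j\le q^jE_0$ for all $u$ and $x^0$.
\item If $\kappa=0$, $(u,v)$ is critical and $u^Tx^0\ge0>v^Tx^0$, then $E_j>\sigma/(9j)$ for infinitely many $j$.
\end{enumerate}
\end{proposition}
\begin{proof}
On the unit ball we have $\|x-u\|^2\le2E(x)$ and $E(x)\le2$.

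(i) Taking $z=(x+u)/2$ in the definition of $\Phi$ gives $\Phi(x)\ge E(x)/4$. Let iteration $k$ be successful. If no failure precedes it, then $\alpha_k^2\ge1\ge E(x^k)/2$. Otherwise, let $l<k$ be the last failure. By Proposition \ref{prop:fail}(i),
\[
\alpha_k^2\ge\delta^2\alpha_l^2\ge\frac{\delta^2E(x^l)}{4c_1}\ge\frac{\delta^2E(x^k)}{4c_1}.
\]
In both cases the decrease $\sigma\alpha_k^2$ is at least a fixed fraction of $E(x^k)$.

(ii) Let $s_j$ be the value of $s$ after $j$ successes. By \eqref{eq:shrink}, $s_j>0$, so no iterate is stationary. By Proposition \ref{prop:fail}(ii) there are then infinitely many successes. Suppose that $E_j\le\sigma/(9j)$ for all $j\ge j_0\geq 1$. For such $j$, the stepsizes of successes $j+1,\dots,2j$ sum to at most $\sqrt{jE_j/\sigma}\le1/3$. By \eqref{eq:shrink},
\[
2j\,s_{2j}^2\ge2e^{-2/3}\,j\,s_j^2 .
\]
Since $2e^{-2/3}>1$, the sequence $js_j^2$ is unbounded. This contradicts $js_j^2\le2jE_j\le2\sigma/9$.
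\end{proof}

\section{The number of directions}
\label{sec:size}

We now find the smallest sets in the two convergent classes. Recall that $\Y(u)=\{y\in\Y\mid u^Ty>0\}$.

\subsection{Lower bounds and symmetric sets}

\begin{proposition}
\label{prop:count}
\begin{enumerate}[(i)]
\item If $\kappa\ge0$, then $|\Y|\ge2n$. Equality holds if and only if $\Y$ consists of an orthonormal basis and its opposite.
\item If $\kappa>0$, then $|\Y|\ge3n-1$. If in addition $\Y=-\Y$, then $|\Y|\ge4n-2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $u$ be orthogonal to no element of $\Y$. Then $\Y(\cdot)$ is constant near $u$, so by \eqref{eq:farkas} the cone generated by $\Y(u)$ has nonempty interior. Thus $|\Y(u)|\ge n$. The same holds for $-u$, and so $|\Y|\ge2n$.

If $|\Y|=2n$, then $|\Y(u)|=n$ for all such $u$. Suppose that $y\in\Y$ and $-y\notin\Y$. Crossing $y^\perp$ at a generic point would change $|\Y(u)|$ by one, which is impossible. So $\Y=\{\pm y_1,\dots,\pm y_n\}$ for a basis $y_1,\dots,y_n$. Its dual basis satisfies $m_\Y(u_i,\pm u_j)\le0$ for $i\ne j$. By Proposition \ref{prop:char}(ii), $u_i^Tu_j=0$, so the $y_i$ are orthogonal too.

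(ii) We claim that now $|\Y(u)|\ge n$ for \emph{every} $u\ne0$. Otherwise, choose $v\ne0$ orthogonal to $\Y(u)$, with the sign such that $u^Tv\ge0$. The pair $(u,v)$ contradicts Lemma \ref{lem:acute}. Now take $u\ne0$ orthogonal to $n-1$ elements of $\Y$. These elements lie outside the disjoint sets $\Y(u)$ and $\Y(-u)$, so $|\Y|\ge2n+(n-1)$. If $\Y=-\Y$, we can take $u$ orthogonal to $n-1$ opposite pairs, so $|\Y|\ge2n+2(n-1)$.
\end{proof}

A family $\varphi_1,\dots,\varphi_N\in\R^n$ has the \emph{complement property} if, however it is split into two parts, one part spans $\R^n$. Balan, Casazza and Edidin \cite{BCE} showed that this is the condition under which every $x$ is determined up to sign by the numbers $|\varphi_i^Tx|$. For tight frames, the same condition separates our two convergent classes.

\begin{proposition}
\label{prop:frames}
Let $\varphi_1,\dots,\varphi_N$ be nonzero with $\sum_i\varphi_i\varphi_i^T=I$, and let $\Y=\{\pm\varphi_i/\|\varphi_i\|\}$. Then $\kappa\ge0$, and $\kappa>0$ if and only if the family has the complement property. In particular, there is a set $\Y=-\Y$ with $4n-2$ elements and $\kappa>0$.
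\end{proposition}
\begin{proof}
We have $u^Tv=\sum_i(u^T\varphi_i)(v^T\varphi_i)$. For orthonormal $u,v$, either some term is positive and $m_\Y(u,v)>0$, or all terms vanish and $m_\Y(u,v)=0$. Nonzero vectors $u,v$ for which all terms vanish exist exactly when the complement property fails, and such vectors are automatically orthogonal.

For the last claim, take $2n-1$ vectors $\psi_i$ any $n$ of which are independent, and set $\varphi_i=(\sum_j\psi_j\psi_j^T)^{-1/2}\psi_i$. In any splitting one part has at least $n$ elements, and so it spans $\R^n$.
\end{proof}

\subsection{A set with $3n-1$ elements}

To go below $4n-2$ we must give up symmetry. We start from $B$, whose critical pairs are the orthonormal pairs with disjoint supports. We duplicate $e_2,\dots,e_n$ and then tilt all $3n-1$ vectors slightly, so as to destroy all critical pairs at once.

Let $\rho=4n^4$, and define $W_i,K_i\in\R^n$ by
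\[
(W_i)_j=\rho^{3ij},\qquad(K_i)_j=\rho^{3ij-j}.
\]
For small $\eta>0$, let $\Y_\eta$ consist of the normalizations of the vectors
\begin{equation}
\label{eq:constr}
p_i=e_i-3\eta^2W_i,\quad q_i=-e_i-\eta^2W_i\quad(1\le i\le n),\qquad z_i=e_i+\eta K_i\quad(2\le i\le n).
\end{equation}
The tilt of $p_i$ and $q_i$ is favorable for three of the four sign patterns of a pair of coordinates $(u_i,v_j)$, and unfavorable for the pattern $(+,+)$. The role of the $z_i$ is to ensure that the unfavorable terms are always outweighed. The next lemma makes this precise.

\begin{lemma}
\label{lem:dom}
Let $u,v$ be nonzero vectors with disjoint supports such that, for every $i\ge2$,
\begin{equation}
\label{eq:hyp}
u_i>0\ \Rightarrow\ K_i^Tv\le0,\qquad v_i>0\ \Rightarrow\ K_i^Tu\le0 .
\end{equation}
Let $T_{ij}=\rho^{3ij}|u_i||v_j|$. Let $\Sigma_+$ be the sum of the $T_{ij}$ over the pairs with $u_i>0$ and $v_j>0$, and let $\Sigma_-$ be the sum over all other pairs. Then $\Sigma_->3\Sigma_+$.
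\end{lemma}
\begin{proof}
Call $(i,j)$ positive if $u_i>0$ and $v_j>0$. If there is no positive pair, then $\Sigma_->0=\Sigma_+$. Otherwise, let $(a,c)$ be a positive pair for which $T=T_{ac}$ is largest. Then $a\ne c$ and $\Sigma_+\le n^2T$. It suffices to find a pair that is not positive and satisfies
\begin{equation}
\label{eq:goal}
T_{ij}\ge\rho T/n^2=4n^2T.
\end{equation}

If $a\ge2$, then $\sum_j\rho^{3aj-j}v_j\le0$ by \eqref{eq:hyp}. The term $j=c$ is positive, so some negative term is at least $1/n$ times as large in absolute value. That is, there is an index $d$ with
\begin{equation}
\label{eq:row}
v_d<0,\qquad T_{ad}\ge\rho^{d-c}\,T/n.
\end{equation}
Likewise, if $c\ge2$, there is an index $b$ with
\begin{equation}
\label{eq:col}
u_b<0,\qquad T_{bc}\ge\rho^{b-a}\,T/n.
\end{equation}
Note that $d\ne c$ and $b\ne a$. If $d>c$, then $(a,d)$ satisfies \eqref{eq:goal}. If $b>a$, then $(b,c)$ does. This covers the case $c=1$, where $a\ge2$ and necessarily $d>c$. In the same way it covers the case $a=1$.

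In the remaining case both indices exist, $b<a$ and $d<c$. Put $\xi=a-b\ge1$ and $\zeta=c-d\ge1$. By the definition of $T_{ij}$,
\[
T_{bd}\,T_{ac}=\rho^{3\xi\zeta}\,T_{ad}\,T_{bc}.
\]
With \eqref{eq:row} and \eqref{eq:col}, this gives $T_{bd}\ge\rho^{3\xi\zeta-\xi-\zeta}\,T/n^2\ge\rho T/n^2$. So $(b,d)$ satisfies \eqref{eq:goal}.
\end{proof}

\begin{proposition}
\label{prop:constr}
For all sufficiently small $\eta>0$ we have $\kappa(\Y_\eta)>0$.
\end{proposition}
\begin{proof}
Suppose not. Then, along a sequence $\eta\to0$, there are orthonormal pairs $(u^\eta,v^\eta)$ such that no vector in \eqref{eq:constr} has positive inner product with both $u^\eta$ and $v^\eta$. Passing to a subsequence, we may assume that they converge to an orthonormal pair $(u,v)$. Let $\pi_i^\eta=u_i^\eta v_i^\eta$, so that $\sum_i\pi_i^\eta=0$.

We first show that $u$ and $v$ have disjoint supports. Let $M=3\max_i\|W_i\|$. If $u_i^\eta$ and $v_i^\eta$ are both positive, the condition on $p_i$ shows that one of them is at most $M\eta^2$. If both are negative, the condition on $q_i$ shows that one of them is at least $-M\eta^2$. In all cases,
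\begin{equation}
\label{eq:pi}
\pi_i^\eta\le M\eta^2\max\{|u_i^\eta|,|v_i^\eta|\}\le M\eta^2.
\end{equation}
Since the $\pi_i^\eta$ sum to zero, it follows that $|\pi_i^\eta|\le nM\eta^2$. Hence $u_iv_i=0$ for all $i$.

Next we verify \eqref{eq:hyp}. Let $i\ge2$ and $u_i>0$. For small $\eta$ we have $z_i^Tu^\eta>0$, and therefore $v_i^\eta+\eta K_i^Tv^\eta\le0$. But $v_i^\eta=\pi_i^\eta/u_i^\eta=O(\eta^2)$. Dividing by $\eta$ and taking the limit gives $K_i^Tv\le0$. The other implication is symmetric. So Lemma \ref{lem:dom} applies to $(u,v)$.

Finally, we estimate each $\pi_i^\eta$ to order $\eta^2$. For small $\eta$:
\begin{itemize}
\item if $u_i>0$, then $p_i^Tu^\eta>0$, so $v_i^\eta\le3\eta^2W_i^Tv^\eta$ and $\pi_i^\eta\le3\eta^2u_i^\eta\,W_i^Tv^\eta$;
\item if $u_i<0$, then $q_i^Tu^\eta>0$, so $-v_i^\eta\le\eta^2W_i^Tv^\eta$ and $\pi_i^\eta\le\eta^2|u_i^\eta|\,W_i^Tv^\eta$;
\item if $v_i\ne0$, the same bounds hold with $u$ and $v$ exchanged;
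\item if $u_i=v_i=0$, then $\limsup\pi_i^\eta/\eta^2\le0$ by \eqref{eq:pi}.
\end{itemize}
Let $\omega(t)=3t_++t_-$. Summing over $i$, dividing by $\eta^2$ and taking the limit, we get
\[
0\le\sum_i\omega(u_i)W_i^Tv+\sum_j\omega(v_j)W_j^Tu=\sum_{i,j}\rho^{3ij}\bigl[\omega(u_i)v_j+u_i\,\omega(v_j)\bigr].
\]
The bracket equals $6|u_i||v_j|$ if $u_i>0$ and $v_j>0$, and it equals $-2|u_i||v_j|$ in every other case. Thus $0\le6\Sigma_+-2\Sigma_-$, which contradicts Lemma \ref{lem:dom}.
\end{proof}

Remark \ref{rem:B} and Propositions \ref{prop:count}, \ref{prop:frames} and \ref{prop:constr} give our second main result.

\begin{theorem}
\label{thm:size}
Let $n\ge2$. The least cardinality of a set with $\kappa\ge0$ is $2n$. It is attained only by rotations of $B$, and these have $\kappa=0$. The least cardinality of a set with $\kappa>0$, or equivalently with $S_\Y(\varepsilon)=O(\varepsilon^{-2})$, is $3n-1$. Among sets with $\Y=-\Y$, it is $4n-2$.
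\end{theorem}

\subsection{Well-conditioned sets}

The sets $\Y_\eta$ are close to $B$, so their quadrant measure is small and the constant $c_1$ is large. A constant factor more directions removes this defect. As in work on dispersion \cite{PR}, we use a VC-dimension argument.

\begin{proposition}
\label{prop:net}
There are sets $\Y\subset\R^n$ with $|\Y|=O(n)$ and $\kappa(\Y)\ge1/(10\sqrt n)$. With such a set and $\bar\alpha=0$, Algorithm \ref{alg} reaches $\chi(x^k)\le\varepsilon\le1$ within $O(n^2\varepsilon^{-2})$ function evaluations and projections. The constant does not depend on $n$.
\end{proposition}
\begin{proof}
We use two facts from \cite{HW,BEHW}. First, the family of intersections of two closed halfspaces of $\R^n$ has VC-dimension $D=O(n)$. Second, for any probability measure and any $p\in(0,1/2)$, some set of $O((D/p)\log(1/p))$ points of its support meets every member of this family that has measure at least $p$.

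Take the uniform measure on the sphere, realized as the law of $y=g/\|g\|$ for a standard Gaussian vector $g$. Let $u,v$ be orthonormal. The event $\{u^Tg\ge1/2,\ v^Tg\ge1/2\}$ has probability greater than $0.3^2=0.09$. By Markov's inequality, $\|g\|>5\sqrt n$ has probability at most $0.04$. Hence the set
\[
\{y\mid\min\{u^Ty,v^Ty\}\ge1/(10\sqrt n)\}
\]
has measure at least $0.05$, and the first claim follows. For such a set $c_1=O(n)$, so the proof of Proposition \ref{prop:upper} gives $k_\varepsilon=O(n\varepsilon^{-2})$. Each iteration uses at most $|\Y|$ evaluations and projections.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We classified all fixed direction sets for projection-based pattern search over smooth convex sets. The sign of the quadrant measure decides whether the method can stall, needs $\Theta(\varepsilon^{-4})$ successful iterations, or needs $\Theta(\varepsilon^{-2})$. The coordinate directions are the most economical choice that converges. The unconstrained rate requires exactly $n-1$ more directions, or $2n-2$ more if symmetry is kept.

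These results concern polling with one fixed set. They are not lower bounds for methods that adapt their directions or build models. Our minimal construction settles the count, but it gives no useful lower bound on $\kappa$ and we do not propose it for computation. It remains to determine how large $\kappa$ can be for a given number of directions, and to test well-conditioned sets numerically.

\begin{thebibliography}{99}
\small
\bibitem{BCE} R. Balan, P. Casazza, and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), pp. 345--356.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth, \emph{Learnability and the Vapnik--Chervonenkis dimension}, J. ACM 36 (1989), pp. 929--965.
\bibitem{Davis} C. Davis, \emph{Theory of positive linear dependence}, Amer. J. Math. 76 (1954), pp. 733--746.
\bibitem{survey} K.J. Dzahini, F. Rinaldi, C.W. Royer, and D. Zeffiro, \emph{Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms}, arXiv:2403.05322.
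\bibitem{Fukushima} M. Fukushima, \emph{Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems}, Math. Program. 53 (1992), pp. 99--110.
\bibitem{GRVZ} S. Gratton, C.W. Royer, L.N. Vicente, and Z. Zhang, \emph{Direct search based on probabilistic feasible descent for bound and linearly constrained problems}, Comput. Optim. Appl. 72 (2019), pp. 525--559.
\bibitem{GH} D. Greenstein and N. Hallak, \emph{Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization}, arXiv:2611.07691.
\bibitem{HW} D. Haussler and E. Welzl, \emph{$\varepsilon$-nets and simplex range queries}, Discrete Comput. Geom. 2 (1987), pp. 127--151.
\bibitem{HR} M. Hough and L. Roberts, \emph{Model-based derivative-free methods for convex-constrained optimization}, SIAM J. Optim. 32 (2022), pp. 2552--2579.
\bibitem{JLM} X. Jia, M. Lapucci, and P. Mansueto, \emph{Projection-based curve pattern search for black-box optimization over smooth convex sets}, arXiv:2503.20616.
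\bibitem{KLT} T.G. Kolda, R.M. Lewis, and V. Torczon, \emph{Optimization by direct search: New perspectives on some classical and modern methods}, SIAM Rev. 45 (2003), pp. 385--482.
\bibitem{LST} S. Lucidi, M. Sciandrone, and P. Tseng, \emph{Objective-derivative-free methods for constrained optimization}, Math. Program. 92 (2002), pp. 37--59.
\bibitem{Marcus} D.A. Marcus, \emph{Gale diagrams of convex polytopes and positive spanning sets of vectors}, Discrete Appl. Math. 9 (1984), pp. 47--67.
\bibitem{PR} J. Prochno and D. Rudolf, \emph{The minimal spherical dispersion}, arXiv:2103.11701.
\bibitem{RR} L. Roberts and C.W. Royer, \emph{Polling set construction and worst-case complexity for direct search under polyhedral convex constraints}, preprint, 2026.
\bibitem{RT} G. Rote and R.F. Tichy, \emph{Spherical dispersion with an application to polygonal approximation of curves}, Anz. \"Osterreich. Akad. Wiss. Math.-Natur. Kl. 132 (1995), pp. 3--10.
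\bibitem{Vicente} L.N. Vicente, \emph{Worst case complexity of direct search}, EURO J. Comput. Optim. 1 (2013), pp. 143--153.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:half}}
\label{sec:app}

\begin{proof}
We first recall why $\nu$ is $(1/r)$-Lipschitz. Let $p,p'\in\partial C$ have normals $\nu,\nu'$. By (a1), $p'-r\nu'+r\nu\in C$, so $r(1-\nu^T\nu')\le\nu^T(p-p')$. Adding the same inequality with the roles exchanged gives $r\|\nu-\nu'\|^2\le(\nu-\nu')^T(p-p')$. Hence $\|\nu-\nu'\|\le\|p-p'\|/r$.

Now let $z=x+\alpha y$, $p=P_C(z)$ and $q=P_{H_x}(z)$. If $z\in C$, then $p=q$. Otherwise $p\in\partial C$ and
\[
z-p=t\,\nu(p),\qquad z-q=t'a,\qquad 0\le t'\le t\le\alpha,
\]
because $x\in C\subseteq H_x$. Both projections are nonexpansive and fix $\bar x$, and $\|z-\bar x\|\le\alpha+d\le2\alpha$. So $p$ and $q$ lie within $2\alpha$ of $\bar x$. In particular, $\|\nu(p)-a\|\le2\alpha/r$.

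The ball of radius $r$ about $o=\bar x-ra$ lies in $C$. Since $a^T(q-\bar x)\le0$, we have $\|q-o\|^2\le r^2+4\alpha^2$. Therefore
\[
t-t'\le\dist(q,C)\le\sqrt{r^2+4\alpha^2}-r\le2\alpha^2/r.
\]
We conclude that $\|p-q\|\le t\|\nu(p)-a\|+(t-t')\le4\alpha^2/r$.
\end{proof}

\end{document}
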